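# The optimal order of integral penalty schemes for impulse control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a Hamilton–Jacobi–Bellman quasi-variational inequality can be approximated when the penalty is integrated against a probability measure on the impulses instead of being maximized over them. We consider scalar, possibly degenerate equations on $\mathbb R^d$ with a large enough discount rate, a positive impulse cost, and impulse sets that are convex bodies in $\mathbb R^m$. For Lipschitz data, the best worst-case order in the penalty parameter that any measure can deliver is $1/(m+2)$. For more regular data it is $2/(m+2)$ if the impulse set is fixed, and $1/(m+1)$ if it moves with the state. For periodic data, $m$ is replaced by $\min(m,d)$ in the last two orders and by $\min(m,d-1)$ in the first. All six orders are attained without logarithmic factors. Each is matched by a single problem on which no measure does better, even one chosen with knowledge of the solution and of the penalty parameter. The gain of one dimension in the Lipschitz case rests on an occupation estimate for degenerate diffusions, which takes the place of Harnack's inequality.

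## 1. Introduction

We consider the Hamilton–Jacobi–Bellman quasi-variational inequality (HJBQVI)
$$\max\{H[u],\ u-\mathcal Mu\}=0\quad\text{in }\mathbb R^d, \tag{1.1}$$
where
$$H[v]=\sup_{\alpha\in\mathcal A}\mathcal L^\alpha v,\qquad \mathcal L^\alpha v=-\operatorname{tr}[a^\alpha D^2v]-b^\alpha\cdot Dv+c^\alpha v-\ell^\alpha,$$
and the intervention operator is
$$\mathcal Mv(x)=\min_{z\in Z(x)}\mathcal M_zv(x),\qquad \mathcal M_zv(x)=v(\Gamma(x,z))+K(x,z). \tag{1.2}$$
The solution is the minimal expected cost of a controller who steers a diffusion and may at any time move it from $x$ to $\Gamma(x,z)$ at the price $K(x,z)$.

Reisinger and Zhang [16] replace the constraint in (1.1) by the term $\rho(u-\mathcal Mu)^+$. They bound the error by $C(\log\rho)^2\rho^{-1/2}$ for Lipschitz data and by $C(\log\rho)^2\rho^{-1}$ for more regular data. For optimal switching, they obtain the same bounds when each of the finitely many impulses is penalized separately. In [16, Remark 5.1] they point out the corresponding scheme for a general impulse set,
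$$H[u^\rho](x)+\rho\int_{Z(x)}\big(u^\rho(x)-\mathcal M_zu^\rho(x)\big)^+\,\nu(dz)=0, \tag{1.3}$$
but do not estimate its error. We normalize $\nu$ to be a probability measure, since its mass can be absorbed in $\rho$.

Equation (1.3) involves no optimization over impulses. It describes a controller who is offered a random impulse with law $\nu$ at the times of a Poisson process of rate $\rho$, and who may accept or decline (cf. [14]). An order $q$ therefore means that accuracy $\varepsilon$ takes $\varepsilon^{-1/q}$ offers per unit time.

Penalties of this form were introduced by Kharroubi, Ma, Pham and Zhang [10] through backward SDEs with constrained jumps. They proved convergence without a rate. Bernhart, Pham, Tankov and Warin [1] obtained a rate for swing options, where an intervention involves no choice of size. Other penalization estimates concern a given obstacle [8, 9] or finitely many regimes [15, 16]. Recent work on randomized switching treats entropy regularization [3] and time discretization [17]. We know of no earlier upper or lower error bound for (1.3) with a continuum of impulses.

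Our main contribution is to find exactly how much of the accuracy established in [16] can be kept in (1.3). Let the sets $Z(x)$ be convex bodies in $\mathbb R^m$. Under the assumptions of Section 2, the answer is given by Table 1.

**Table 1.** *The optimal order $q$ of the scheme (1.3).*

| | Lipschitz data, (H.1)–(H.2) | Regular data, (H.1)–(H.3) | Regular data, $Z$ independent of $x$ |
|---|---|---|---|
| General | $\dfrac1{m+2}$ | $\dfrac1{m+1}$ | $\dfrac2{m+2}$ |
| Periodic | $\dfrac1{\min(m,d-1)+2}$ | $\dfrac1{\min(m,d)+1}$ | $\dfrac2{\min(m,d)+2}$ |

Each entry stands for two statements.

- For every problem in the class and every $\rho\ge1$, some $\nu$ gives an error of at most $C\rho^{-q}$ (Theorems 4.2 and 4.5).
- For one fixed problem in the class, every $\rho\ge1$ and every $\nu$ give an error of at least $c\rho^{-q}$ (Theorem 5.2).

In particular, first order is out of reach in general, even for $C^\infty$ data and one-dimensional impulses.

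The first row is attained by explicit measures that do not depend on the solution. We also show that projecting each offer onto $Z(x)$ raises the order $1/(m+1)$ to $2/(m+2)$. No state-dependent sampling rule improves on this unless it depends on the cost $K$ (Theorem 5.3). The measures for the second row are built from the solution, so that row marks the limit of importance sampling on a compact state space.

The least expected entry is the one containing $d-1$. Divide the torus into $\varepsilon^{-d}$ cells of size $\varepsilon$. With Lipschitz data, one impulse is accurate to $O(\varepsilon)$ on a whole cell. Near a convex kink of $u$, that impulse must arrive within time $\varepsilon^2$. This suggests that $\rho\approx\varepsilon^{-d-2}$ is needed. However, the Lagrange multiplier of the constraint has bounded mass, so only about $\varepsilon^{-(d-1)}$ cells should be that urgent.

The difficulty in making this precise is that an offer serves a whole cell, while the multiplier may concentrate on a tiny part of it, and a degenerate diffusion may remain in that part. Lemma 4.3 shows that along any diffusion with Lipschitz coefficients, the multiplier of a Lipschitz function is nevertheless dominated by its local averages, up to an error $O(\varepsilon)$. The proof compares one trajectory with all its neighbours under the stochastic flow. It is related in spirit to Krylov's shaking of the coefficients [12].

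Two further ideas are borrowed. Rescaling a supersolution to exploit the positive impulse cost is a form of the strict subsolution argument of [7]. The two convexity arguments in Section 4 adapt Dudley's approximation of convex bodies [4]; see [5] for related estimates in optimal control.

Section 2 gives the assumptions. Section 3 reduces error estimates to the construction of a barrier. Sections 4 and 5 prove the upper and lower bounds. Appendix A establishes the regularity of the solution.

## 2. HJBQVIs with convex impulse sets

We write $|v|_0$ for the supremum norm, $[v]_1$ for the Lipschitz constant, and $|v|_1=|v|_0+[v]_1$. Matrices carry the Frobenius norm. The semiconcavity constant $[v]_{2,+}$ is the least $N\ge0$ such that $v-N|x|^2/2$ is concave. The letters $C$ and $c$ denote positive constants that may depend on the problem, but not on $\rho$ or on the small parameters below. Equations are understood in the viscosity sense [2] unless stated otherwise.

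**(H.1)** The set $\mathcal A$ is compact and $a^\alpha=\frac12\sigma^\alpha(\sigma^\alpha)^T$. The coefficients are continuous in $(\alpha,x)$, the norms $|\sigma^\alpha|_1$, $|b^\alpha|_1$, $|c^\alpha|_1$, $|\ell^\alpha|_1$ are bounded in $\alpha$, and
$$c^\alpha\ge\lambda_0>\sup_{\alpha}\big([\sigma^\alpha]_1^2+[b^\alpha]_1\big).$$

**(H.2)** The sets $Z(x)\subset\mathbb R^m$ are compact, convex and Lipschitz in $x$ for the Hausdorff distance. Each contains a ball of radius $r_0>0$, and a fixed closed ball $\mathbf Z$ contains all their $2$-neighbourhoods. The maps $\Gamma$ and $K$ are Lipschitz on $\mathbb R^d\times\mathbf Z$, and $0<\kappa\le K(x,z)\le\bar\kappa$ for $z\in Z(x)$. Moreover, $[\mathcal Mv]_1\le[v]_1+C_{\mathcal M}$ for all bounded Lipschitz $v$.

**(H.3)** The functions $\sigma^\alpha$, $b^\alpha$, $c^\alpha$, $\Gamma$ have Lipschitz first derivatives, and $\ell^\alpha$, $K$ are semiconcave, uniformly in $\alpha$. Moreover, $[\mathcal Mv]_{2,+}\le[v]_{2,+}+C_{\mathcal M}$ for all bounded semiconcave $v$, and $\lambda_0$ exceeds a threshold determined by $d$, $\sup_\alpha[\sigma^\alpha]_1$ and $\sup_\alpha[b^\alpha]_1$.

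These are the hypotheses of [16, Theorem 4.10] for a single equation, together with explicit conditions on $Z$, $\Gamma$ and $K$. The two conditions on $\mathcal M$ hold, for instance, if $Z$ is constant and $\Gamma(x,z)=x+\gamma(z)$. Remark 5.1 shows that (1.3) may fail to converge without the interior ball.

We call the data *periodic* if the coefficients, $Z$ and $K$ are $2\pi\mathbb Z^d$-periodic in $x$, and the same holds for $\Gamma$ modulo $2\pi\mathbb Z^d$. We write $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$.

Under (H.1)–(H.2), equation (1.1) has a unique bounded solution $u$ [16, Proposition 2.1 and Theorem 3.2]. Let $u^0$ be the bounded solution of $H[u^0]=0$. Adding a constant to the unknown adds a multiple of $c^\alpha$ to $\ell^\alpha$ and changes nothing else. In Sections 2–4 and in the appendix we may therefore assume that
$$\ell^\alpha\ge0,\qquad\text{so that}\qquad 0\le u\le u^0\le M_0:=\sup_\alpha|\ell^\alpha|_0/\lambda_0. \tag{2.1}$$

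Given a control process, let $X^x$ be the diffusion started at $x$, and let $\beta^x_t=\exp(-\int_0^tc^{\alpha_s}(X_s^x)\,ds)$. For a stopping time $\tau\le\infty$, set
$$J(x;\psi)=\mathbb E\Big[\int_0^\tau\beta_t^x\,\ell^{\alpha_t}(X^x_t)\,dt+\beta^x_\tau\,\psi(X^x_\tau)\Big].$$
Under (H.1), the usual estimates for the flow [11, Chapter 2] give
$$|J(\cdot\,;\psi)|_1\le C(1+|\psi|_1), \tag{2.2}$$
uniformly in the control and in $\tau$. We freely use the standard identification of values of control and stopping problems with viscosity solutions.

**Proposition 2.1.** *Under (H.1)–(H.2), the solution $u$ is Lipschitz, and it is periodic if the data are. If (H.3) also holds, then $u$ is semiconcave.*

For $C_{\mathcal M}=0$, the regularity is noted in [16, Remark 4.1]. The general case is proved in Appendix A. It follows that $\mathcal Mu$ and $(x,z)\mapsto\mathcal M_zu(x)$ are Lipschitz, and semiconcave under (H.3). We denote the set of $t$-optimal impulses by
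$$Z_t(x)=\{z\in Z(x):\ \mathcal M_zu(x)\le\mathcal Mu(x)+t\}.$$

## 3. Integral penalty approximations

It is convenient to let the sampling rule depend on the state. A *kernel* is a measurable family $(\nu_x)_{x\in\mathbb R^d}$ of measures of mass at most one, with $\nu_x$ carried by $Z(x)$. It is *continuous* if $x\mapsto\nu_x$ is weakly continuous. We study
$$H[u^\rho](x)+\rho\int\big(u^\rho(x)-\mathcal M_zu^\rho(x)\big)^+\,\nu_x(dz)=0. \tag{3.1}$$
The scheme (1.3) is the case $\nu_x=\nu|_{Z(x)}$. This kernel is continuous if $Z$ is constant or if $\nu$ is absolutely continuous.

**Proposition 3.1.** *Assume (H.1)–(H.2), and let the kernel be continuous. Then (3.1) has a unique bounded continuous solution $u^\rho$. It lies above every bounded continuous subsolution and below every bounded continuous supersolution. In particular, $u\le u^\rho\le u^0$.*

*Proof.* Write (3.1) as $H[v]+\rho v=\rho\mathcal Tv$, where
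$$\mathcal Tv(x)=(1-\nu_x(\mathbf Z))\,v(x)+\int\min\{v(x),\mathcal M_zv(x)\}\,\nu_x(dz).$$
The map $\mathcal T$ acts on bounded continuous functions, is monotone, and commutes with adding constants. Let $\mathcal Sv$ be the bounded solution $w$ of $H[w]+\rho w=\rho\mathcal Tv$.

By comparison for HJB equations, $\mathcal S$ is monotone and is a contraction with factor $\rho/(\rho+\lambda_0)$. Its fixed point is $u^\rho$. A supersolution $v$ satisfies $v\ge\mathcal Sv$, hence $v\ge\mathcal S^nv\to u^\rho$. Subsolutions are treated in the same way. Finally, $u$ is a subsolution and $u^0$ is a supersolution. ∎

**Remark 3.1.** If $H[v]=-\Delta v+\lambda v-\ell$, then $\mathcal S$ is given by convolution with a Green function, and the argument works for every kernel. It gives a unique bounded continuous solution in the sense of distributions. This is the meaning of $u^\rho$ in the examples of Section 5.

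All our upper bounds come from the next lemma.

**Lemma 3.2.** *Assume (H.1)–(H.2), and let the kernel be continuous. Let $\delta>0$, and let $\phi$ and $f\ge0$ be bounded continuous functions such that*
$$u\le\phi\le\mathcal Mu+\delta,\qquad H[\phi]+f\ge0,\qquad \phi\ge\mathcal Mu-\delta\ \text{ on }\{f>0\}. \tag{3.2}$$
*Suppose also that*
$$f(x)\le\rho\,\delta\,\nu_x(Z_\delta(x))\quad\text{for all }x. \tag{3.3}$$
*Then $0\le u^\rho-u\le C\delta$, where $C$ depends only on $M_0/\kappa$.*

*Proof.* Since $0\le u^\rho-u\le M_0$, we may assume that $\delta\le\kappa/14$. Define $\theta$ by $\theta\kappa=7(1+\theta)\delta$, so that $0<\theta\le14\delta/\kappa\le1$. Set
$$v=\min\{\phi,\ u+2\delta\},\qquad V=(1+\theta)v.$$
We show that $V$ is a supersolution of (3.1). By (2.1), $H[(1+\theta)\varphi]\ge(1+\theta)H[\varphi]$ for every test function $\varphi$. Let $\varphi$ touch $v$ from below at $x$.

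If $v(x)=u(x)+2\delta$, then $u(x)\le\phi(x)-2\delta<\mathcal Mu(x)$. As $\varphi-2\delta$ touches $u$ from below at $x$, we obtain $H[\varphi](x)\ge0$, which suffices.

Otherwise, $v(x)=\phi(x)<u(x)+2\delta$ and $H[\varphi](x)\ge-f(x)$. We may assume that $f(x)>0$. Then $\mathcal Mu(x)<u(x)+3\delta$. For $z\in Z_\delta(x)$, this gives $u(x)-\mathcal M_zu(x)\ge-4\delta$. Since $u\le v\le u+2\delta$, we get $v(x)-\mathcal M_zv(x)\ge-6\delta$, and so
$$V(x)-\mathcal M_zV(x)=(1+\theta)\big(v(x)-\mathcal M_zv(x)\big)+\theta K(x,z)\ge(1+\theta)\delta.$$
By (3.3), the penalty term of $V$ at $x$ is at least $(1+\theta)f(x)$, as required.

Proposition 3.1 now gives $u^\rho\le V\le u+\theta M_0+4\delta$. ∎

## 4. Error estimates for integral penalty approximations

### 4.1. Sampling without knowledge of the solution

Let $Y$ be uniformly distributed on $\mathbf Z$. *Uniform sampling* is the scheme (1.3) with $\nu$ the law of $Y$. *Projected sampling* is (3.1) with $\nu_x$ the law of $\Pi_xY$, where $\Pi_x$ is the nearest-point projection onto $Z(x)$. Both kernels are continuous. When $Z$ is constant, projected sampling is also of the form (1.3).

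**Lemma 4.1.** *Assume (H.1)–(H.2). For both kernels, $\nu_x(Z_t(x))\ge ct^m$ for all $x$ and all $t\in(0,1]$. If (H.3) also holds, then projected sampling satisfies $\nu_x(Z_t(x))\ge ct^{m/2}$.*

*Proof.* Let $z^*$ minimize $F(z)=\mathcal M_zu(x)$ over $Z(x)$. For $s\in(0,1]$, the set $z^*+s(Z(x)-z^*)$ lies in $Z_{Cs}(x)$ and has volume at least $cs^m$. This proves the first claim.

Under (H.3), there are constants $L,N>0$ independent of $x$, and a vector $p$ with $|p|\le L$, such that
$$F(z)\le F(z^*)+p\cdot(z-z^*)+\tfrac N2|z-z^*|^2,\qquad z\in\mathbf Z.$$
Minimality of $z^*$ and convexity of $Z(x)$ give $p\cdot(z-z^*)\ge0$ on $Z(x)$. Hence $y^*=z^*-p/L$ satisfies $\Pi_xy^*=z^*$.

Let $|y-y^*|\le r\le1$, so that $y\in\mathbf Z$, and put $z=\Pi_xy$. Then $|z-z^*|\le r$ and $(z-y)\cdot(z-z^*)\le0$. Therefore
$$L^{-1}p\cdot(z-z^*)=\big[(z^*-z)+(z-y)+(y-y^*)\big]\cdot(z-z^*)\le r^2.$$
Thus $\Pi_x$ maps a ball of radius $r$ into $Z_{Cr^2}(x)$, which proves the second claim. ∎

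**Theorem 4.2.** *Assume (H.1)–(H.2), and let $\rho\ge1$. Uniform and projected sampling both satisfy*
$$0\le u^\rho-u\le C\rho^{-1/(m+2)}.$$
*If (H.3) also holds, the bound improves to $C\rho^{-1/(m+1)}$ for uniform sampling and to $C\rho^{-2/(m+2)}$ for projected sampling.*

*Proof.* For $\varepsilon\in(0,1]$, mollify $\mathcal Mu$ at scale $\varepsilon$ and add $[\mathcal Mu]_1\varepsilon$. The resulting function satisfies
$$\mathcal Mu\le\phi\le\mathcal Mu+C\varepsilon,\qquad H[\phi]+C\varepsilon^{-j}\ge0. \tag{4.1}$$
Here $j=1$ in general, and $j=0$ under (H.3), since then $D^2\phi\le CI$.

Let $\gamma\in\{m,m/2\}$ be the exponent given by Lemma 4.1, and take $\varepsilon=\rho^{-1/(\gamma+1+j)}$. Then $\rho\varepsilon\,\nu_x(Z_\varepsilon(x))\ge c\varepsilon^{-j}$. Hence (3.2) and (3.3) hold with $f\equiv C\varepsilon^{-j}$ and with $\delta$ a large constant multiple of $\varepsilon$. Lemma 3.2 completes the proof. ∎

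### 4.2. An occupation estimate for degenerate diffusions

For Lipschitz data, the barrier (4.1) has $f$ of size $1/\varepsilon$ everywhere. In the periodic case, we shall replace it by a barrier whose $f$ is the local average of a function of bounded mass. For $\mu\ge0$, write
$$\mu_\varepsilon(x)=\varepsilon^{-d}\int_{B(x,2\varepsilon)}\mu(y)\,dy.$$
The following lemma concerns an uncontrolled diffusion. Its constant involves no ellipticity and no derivatives beyond the first.

**Lemma 4.3.** *Let $\sigma$, $b$ and $c\ge\lambda_0>0$ be smooth and periodic, and put $a=\frac12\sigma\sigma^T$. Let $w\in C^2$, $g$ and $\mu\ge0$ be periodic functions with*
$$\operatorname{tr}[aD^2w]+b\cdot Dw=\mu+g.$$
*Suppose that $[\sigma]_1$, $[b]_1$, $|c|_0$, $[w]_1$ and $[g]_1$ are at most $L$. Then there is $C_*=C_*(d,\lambda_0,L)$ such that, for all $\varepsilon>0$, all $x$ and all stopping times $\tau$,*
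$$\mathbb E\int_0^\tau\beta^x_t\,\mu(X_t^x)\,dt\ \le\ C_*\varepsilon+C_*\,\mathbb E\int_0^\tau\beta^x_t\,\mu_\varepsilon(X^x_t)\,dt. \tag{4.2}$$

*Proof.* All constants in this proof depend only on $d$, $\lambda_0$ and $L$. We drive all trajectories by the same Brownian motion. The maps $y\mapsto X^y_t$ then form a flow of diffeomorphisms [13, Chapter 4]. If $\sigma_k$ are the columns of $\sigma$, the Jacobian $\mathcal J_t^y=\det D_yX_t^y$ satisfies $\mathcal J^y_0=1$ and
$$d\log\mathcal J^y_t=\Big(\operatorname{div}b-\tfrac12\sum_k\operatorname{tr}[(D\sigma_k)^2]\Big)(X_t^y)\,dt+\sum_k\operatorname{div}\sigma_k(X_t^y)\,dW^k_t.$$

*Step 1: most neighbours stay close for a time of order one.* For $y\in B:=B(x,\varepsilon)$, let
$$T^y=1\wedge\inf\{t:\ |X^y_t-X^x_t|\ge2\varepsilon\ \text{ or }\ \mathcal J^y_t\le1/2\}.$$
Up to time $T^y$, the processes $(X^y-X^x)/\varepsilon$ and $\log\mathcal J^y$ have drift and diffusion coefficients bounded by $C$. If $T^y<1$, one of them has moved by at least $\log 2$. Chebyshev's inequality gives $\mathbb P(T^y\le t)\le Ct$ for $t<1$.

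Define
$$G_t=\{y\in B:T^y>t\},\qquad p_t=|G_t|/|B|,\qquad T=\inf\{t:p_t\le1/2\}.$$
The process $p$ is adapted, nonincreasing and right-continuous, and $p_1=0$. So $T\le1$ is a stopping time, and $\mathbb P(T\le t)\le2\,\mathbb E[1-p_t]\le Ct$ for $t<1$. It follows that
$$\mathbb E\,\beta^x_T\le\vartheta<1, \tag{4.3}$$
where $\vartheta$ depends only on $d$, $\lambda_0$ and $L$.

*Step 2: comparison with the neighbours.* Put $S=\tau\wedge T\wedge T^y$. By Itô's formula,
$$\mathbb E\int_0^S\mu(X^y_t)\,dt=\mathbb E\,w(X^y_S)-w(y)-\mathbb E\int_0^Sg(X^y_t)\,dt.$$
The same identity holds for $X^x$, with the same $S$. The two trajectories stay within $2\varepsilon$ of each other up to time $S\le1$, and $w$ and $g$ are Lipschitz. Hence
$$\mathbb E\int_0^S\mu(X^x_t)\,dt\le C\varepsilon+\mathbb E\int_0^S\mu(X^y_t)\,dt.$$
Averaging over $y\in B$ gives
$$\mathbb E\int_0^{\tau\wedge T}p_t\,\mu(X^x_t)\,dt\le C\varepsilon+\mathbb E\int_0^{\tau\wedge T}\frac1{|B|}\int_{G_t}\mu(X_t^y)\,dy\,dt.$$
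On the left, $p_t>1/2$ and $\mu\ge0$. On the right, the flow maps $G_t$ injectively into $B(X^x_t,2\varepsilon)$ with Jacobian above $1/2$. The integral over $G_t$ is thus at most $2\varepsilon^d\mu_\varepsilon(X_t^x)$. Since $e^{-L}\le\beta^x_t\le1$ for $t\le1$, there is a constant $C_1$ such that
$$\mathbb E\int_0^{\tau\wedge T}\beta_t^x\,(\mu-C_1\mu_\varepsilon)(X^x_t)\,dt\le C_1\varepsilon. \tag{4.4}$$

*Step 3: restarting.* Let
$$\Theta=\sup_{x,\tau}\ \mathbb E\int_0^\tau\beta_t^x\,(\mu-C_1\mu_\varepsilon)(X_t^x)\,dt.$$
Then $0\le\Theta\le|\mu|_0/\lambda_0<\infty$. Split the integral at $\tau\wedge T$. By (4.4), the strong Markov property and (4.3), we have $\Theta\le C_1\varepsilon+\vartheta\Theta$. This proves (4.2) with $C_*=C_1/(1-\vartheta)$. ∎

The barrier in Lemma 3.2 need not be close to $u$ from above. This allows us to build it from a single linear operator.

**Proposition 4.4.** *Assume (H.1)–(H.2) with periodic data. There is a constant $C$ with the following property. For every $\varepsilon\in(0,1]$, there are continuous periodic functions $\phi$ and $\mu\ge0$ such that $\int_{\mathbb T^d}\mu\le C$ and (3.2) holds with $\delta=C\varepsilon$ and $f=C\mu_\varepsilon$.*

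*Proof.* Fix any $\alpha\in\mathcal A$, drop it from the notation, and put $\psi=\mathcal Mu$. Let $w$ be the bounded solution of
$$\mathcal Lw+\mu=0,\qquad \mu=\varepsilon^{-2}(w-\psi)^+. \tag{4.5}$$
Suppose first that the coefficients of $\mathcal L$ are smooth and that $a$ is positive definite. Then $w$ is periodic and of class $C^2$.

The function $w$ is the infimum of $J(\cdot\,;\psi)$ over randomized stopping times with adapted intensity at most $\varepsilon^{-2}$. So $|w|_1\le C$ by (2.2). A mollification of $\psi$ at scale $\varepsilon$, raised by a large multiple of $\varepsilon$, is a supersolution of (4.5). Hence $w\le\psi+C\varepsilon$. One integration by parts gives
$$\int_{\mathbb T^d}\mu=\int_{\mathbb T^d}\big(\ell-cw+(b-\operatorname{div}a)\cdot Dw\big)\le C.$$

Apply Lemma 4.3 with $g=cw-\ell$, and define
$$\phi(x)=\sup_\tau\mathbb E\Big[\int_0^\tau\beta^x_t\,(\ell-C_*\mu_\varepsilon)(X_t^x)\,dt+\beta^x_\tau\,w(X^x_\tau)\Big].$$
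As the value of an optimal stopping problem, $\phi$ satisfies $\mathcal L\phi+C_*\mu_\varepsilon\ge0$. By Itô's formula and (4.2),
$$\phi(x)-w(x)=\sup_\tau\mathbb E\int_0^\tau\beta_t^x\,(\mu-C_*\mu_\varepsilon)(X^x_t)\,dt\ \in\ [0,C_*\varepsilon].$$
In summary,
$$|w|_1\le C,\qquad \int_{\mathbb T^d}\mu\le C,\qquad w\le\phi\le\psi+C\varepsilon,\qquad \mathcal L\phi+C_*\mu_\varepsilon\ge0. \tag{4.6}$$

For general $\mathcal L$, keep $\psi$ fixed, mollify the coefficients at scale $1/n$, and append the columns of $n^{-1}I$ to $\sigma$. The constants in (H.1), and hence those in (4.6), are uniform in $n$. For fixed $\varepsilon$, the corresponding functions $w$, $\mu$ and $\phi$ are bounded and Lipschitz uniformly in $n$. For $\phi$, this follows from (2.2) with running cost $\ell-C_*\mu_\varepsilon$. By compactness and stability of viscosity solutions, (4.5) and (4.6) pass to the limit along a subsequence.

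It remains to check (3.2). Since $\mathcal Lu\le0$ and $u\le\psi$, comparison in (4.5) gives $u\le w\le\phi$. Since $H\ge\mathcal L$, we have $H[\phi]+C_*\mu_\varepsilon\ge0$. Finally, if $\mu_\varepsilon(x)>0$, then $w>\psi$ somewhere in $B(x,2\varepsilon)$. Lipschitz continuity then gives $\phi(x)\ge w(x)\ge\psi(x)-C\varepsilon$. ∎

### 4.3. Sampling adapted to a periodic problem

We can now obtain orders that do not depend on $m$.

**Theorem 4.5.** *Assume (H.1)–(H.2) with periodic data. For every $\rho\ge1$, there is an absolutely continuous probability measure $\nu$ for which the solution of (1.3) satisfies*
$$0\le u^\rho-u\le C\rho^{-1/(d+1)}. \tag{4.7}$$
*If (H.3) also holds and $Z$ is constant, then for every $\rho\ge1$ there is a finitely supported probability measure $\nu$ for which*
$$0\le u^\rho-u\le C\rho^{-2/(d+2)}. \tag{4.8}$$

*Proof.* Since $u^\rho-u\le M_0$, it suffices to treat large $\rho$.

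*Proof of (4.7).* Let $\varepsilon=\rho^{-1/(d+1)}$, and take $\phi$ and $f=C\mu_\varepsilon$ from Proposition 4.4. Partition $\mathbb T^d$ into congruent cubes $Q$ with side in $[\varepsilon/2,\varepsilon]$. Every point is within $2\varepsilon$ of boundedly many cubes, so
$$\Sigma:=\sum_Q\Big(1+\sup_Qf\Big)\le C\varepsilon^{-d}\Big(1+\int_{\mathbb T^d}\mu\Big)\le C\rho\varepsilon. \tag{4.9}$$

For each cube, choose a point $x_Q\in Q$, an optimal impulse $z^*_Q$ at $x_Q$, and a ball $B(o_Q,r_0)\subset Z(x_Q)$. By (H.2), there is a constant $L$ such that $Z(x_Q)\subset Z(x)+\bar B(0,L\varepsilon)$ for all $x\in Q$. Put
$$s=(L+1)\varepsilon/r_0\le1,\qquad z_Q=z_Q^*+s(o_Q-z_Q^*).$$
By convexity, $\bar B(z_Q,(L+1)\varepsilon)\subset Z(x_Q)$. Comparing support functions gives $B(z_Q,\varepsilon)\subset Z(x)$ for all $x\in Q$. Since $\mathcal M_zu(x)$ and $\mathcal Mu(x)$ are Lipschitz, we conclude that
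$$B(z_Q,\varepsilon)\subset Z_{C\varepsilon}(x)\quad\text{for all }x\in Q.$$

Let $\nu$ be the mixture of the uniform laws on these balls, with weights $(1+\sup_Qf)/\Sigma$. By (4.9),
$$f(x)\le\Sigma\,\nu(Z_{C\varepsilon}(x))\le C\rho\varepsilon\,\nu(Z_{C\varepsilon}(x)).$$
Lemma 3.2 applies with $\delta$ a constant multiple of $\varepsilon$, and gives (4.7).

*Proof of (4.8).* Let $\varepsilon=\rho^{-2/(d+2)}$. For a suitable constant $N$, the functions
$$F_z(x)=\tfrac N2|x|^2-\mathcal M_zu(x),\qquad F=\max_{z\in Z}F_z,$$
are convex. The points $x+p$ with $x\in[0,2\pi]^d$ and $p\in\partial F(x)$ form a bounded set. Choose in this set a $\sqrt\varepsilon$-net of at most $C\varepsilon^{-d/2}$ points $x_j+p_j$, with $p_j\in\partial F(x_j)$.

The subdifferential of a maximum of convex functions, depending continuously on a compact parameter, is the convex hull of the subdifferentials of the active functions [6, Theorem VI.4.4.2]. So $p_j$ is a convex combination of $d+1$ vectors $p_{ji}\in\partial F_{z_{ji}}(x_j)$, where $F_{z_{ji}}(x_j)=F(x_j)$. Let $\nu$ be the uniform law on the points $z_{ji}$.

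Given $x\in[0,2\pi]^d$ and $p\in\partial F(x)$, choose $j$ with $|x+p-x_j-p_j|^2\le\varepsilon$. Then
$$\max_iF_{z_{ji}}(x)\ge F(x_j)+p_j\cdot(x-x_j)\ge F(x)-(p-p_j)\cdot(x-x_j)\ge F(x)-\varepsilon/4.$$
Hence some $z_{ji}$ lies in $Z_\varepsilon(x)$. By periodicity, $\rho\varepsilon\,\nu(Z_\varepsilon(x))\ge c\rho\varepsilon^{1+d/2}=c$ for all $x$. Lemma 3.2, applied to the barrier (4.1) with $j=0$, gives (4.8). ∎

Taking the better of Theorems 4.2 and 4.5 yields every upper bound in Table 1.

## 5. Lower bounds for the penalization error

### 5.1. Three model problems

Fix any $\lambda>0$ that is large enough for (H.3), and set
$$H[v]=-\Delta v+\lambda v-\ell(x_1),\qquad \Gamma\equiv0,\qquad K(x,z)=k(x_1)+h(x,z).$$
Let $\zeta:\mathbb R^d\to[-1,1]^m$ be smooth with bounded derivatives. We consider three models, one for each column of Table 1.

| Model | $Z(x)$ | $h(x,z)$ | $k(x_1)$ |
|---|---|---|---|
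| (A) | $[-1,1]^m$ | $\lvert z-\zeta(x)\rvert$ | $1+2\lvert\cos(x_1/2)\rvert$ |
| (B) | $\zeta(x)+[0,1]^m$ | $\sum_i(z_i-\zeta_i(x))$ | $1$ |
| (C) | $[-1,1]^m$ | $\lvert z-\zeta(x)\rvert^2$ | $1$ |

In each model the optimal impulse is $\zeta(x)$, and $\mathcal Mv(x)=v(0)+k(x_1)$. In particular, the solution of (1.1) does not depend on $\zeta$.

In model (A), take
$$\ell=(\lambda+\tfrac14)|\cos(x_1/2)|-(\lambda+1)\cos x_1,\qquad u=|\cos(x_1/2)|-\cos x_1.$$
Then $u(0)=0$ and
$$\mathcal Mu-u=1+\cos x_1+|\cos(x_1/2)|. \tag{5.1}$$
Off the hyperplanes $\{x_1\in\pi+2\pi\mathbb Z\}$, we have $H[u]=0$. On them, $u=\mathcal Mu$, and $u$ has a convex kink, so no test function touches it from above. Thus $u$ solves (1.1). Let $\mu$ be the surface measure on these hyperplanes.

In models (B) and (C), let $u=u(x_1)$ be smooth and $2\pi$-periodic, with $0\le u\le1$, $u(0)=0$ and $u=1$ on $[\pi-1,\pi+1]$. Let $\mu=\mu(x_1)\ge0$ be smooth, periodic, supported in $\{u=1\}$ and positive at $\pi$. Set $\ell=-u''+\lambda u+\mu$. Then $\mathcal Mu=1$, and $u$ solves (1.1).

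Model (A) satisfies (H.1)–(H.2). Models (B) and (C) have $C^\infty$ data and satisfy (H.1)–(H.3). In all three,
$$(-\Delta+\lambda)u=\ell-\mu \tag{5.2}$$
in the sense of distributions.

For $j\in\mathbb Z$, let $U^j$ be the closed cube of side $2$ centred at $((2j+1)\pi,0,\dots,0)$. For $\varepsilon>0$, put
$$U^j_\varepsilon=\{x\in U^j:\ \mathcal Mu(x)-u(x)<\varepsilon\}.$$
In model (A), (5.1) shows that $U^j_\varepsilon$ has width at most $C\varepsilon$ in the $x_1$ direction.

**Lemma 5.1.** *Consider one of the three models with any kernel, and suppose that $|u^\rho-u|_0\le\varepsilon/2$. Put $r=\varepsilon$ in models (A) and (B), and $r=\sqrt\varepsilon$ in model (C). Then, for every $j\in\mathbb Z$,*
$$c\le\varepsilon+\rho\,\varepsilon\int_{U^j_\varepsilon}\nu_x\big(\bar B(\zeta(x),r)\big)\,dx, \tag{5.3}$$
*where $c>0$ does not depend on $j$, $\zeta$, $\rho$, $\varepsilon$ or the kernel.*

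*Proof.* Let $P$ be the penalty term in (3.1). For $z\in Z(x)$,
$$u^\rho(x)-\mathcal M_zu^\rho(x)\le\varepsilon-(\mathcal Mu-u)(x)-h(x,z).$$
Both subtracted terms are nonnegative, and $h(x,z)<\varepsilon$ implies $|z-\zeta(x)|\le r$. Hence
$$P(x)\le\rho\,\varepsilon\,\mathbf 1_{\{\mathcal Mu-u<\varepsilon\}}(x)\ \nu_x\big(\bar B(\zeta(x),r)\big).$$

Fix a smooth function with values in $[0,1]$, supported in $U^0$ and equal to one near its centre. Let $\chi$ be its translate to $U^j$. By (3.1) and (5.2),
$$\int\chi\,d\mu=\int(u^\rho-u)(-\Delta+\lambda)\chi\,dx+\int\chi P\,dx.$$
The left side is positive and independent of $j$. The first term on the right is at most $C\varepsilon$. This gives (5.3). ∎

### 5.2. Sharpness of the convergence rates

**Theorem 5.2.** *Let $d,m\ge1$, and let $q$ be any of the six entries of Table 1. There are a problem in the corresponding class and a constant $c>0$ such that the solution of (1.3) satisfies*
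$$|u^\rho-u|_0\ge c\rho^{-q}$$
*for every $\rho\ge1$ and every probability measure $\nu$ on $\mathbb R^m$. The operator is $H[v]=-\Delta v+\lambda v-\ell$, and in the last two columns the data are $C^\infty$.*

*Proof.* We use models (A), (B) and (C) for the three columns. Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge2|u^\rho-u|_0$; if there is no such $\varepsilon$, there is nothing to prove. Note that $\nu_x\le\nu$. We shall choose $\zeta$, independently of $\nu$ and $\rho$, so that for some $j$,
$$\int_{U^j_\varepsilon}\nu\big(\bar B(\zeta(x),r)\big)\,dx\le\begin{cases}C\varepsilon r^n&\text{in model (A)},\\ Cr^n&\text{in models (B) and (C)}.\end{cases} \tag{5.4}$$
The integer $n$ is specified below.

*General data.* Let $(\zeta^j)_{j\in\mathbb Z}$ be dense in $[-1,1]^m$. The cubes $U^j$ are separated by gaps of fixed width. We can therefore choose a smooth $\zeta=\zeta(x_1)$, with bounded derivatives, that equals $\zeta^j$ on $U^j$. At least $cr^{-m}$ of the balls $\bar B(\zeta^j,r)$ are pairwise disjoint, so one of them has $\nu$-measure at most $Cr^m$. This gives (5.4) with $n=m$.

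*Periodic data, models (B) and (C).* Let $n=\min(m,d)$. Take $\zeta_i(x)=\sin x_i$ for $i\le n$, and $\zeta_i=0$ otherwise. The sine is bi-Lipschitz on each edge of $U^0$. So for every $z$, the set $\{x\in U^0:|\zeta(x)-z|\le r\}$ has volume at most $Cr^n$. Fubini's theorem gives (5.4) with $j=0$.

*Periodic data, model (A).* Let $n=\min(m,d-1)$. Take $\zeta_i(x)=\sin x_{i+1}$ for $i\le n$, and $\zeta_i=0$ otherwise. The set $\{x\in U^0_\varepsilon:|\zeta(x)-z|\le r\}$ now has volume at most $C\varepsilon r^n$, and (5.4) follows in the same way.

Inserting (5.4) in (5.3) gives
$$c\le\varepsilon+C\rho\,\varepsilon^{1/q},$$
where $1/q$ equals $n+2$ in model (A), $n+1$ in model (B), and $1+n/2$ in model (C). Since $\rho\ge1$, it follows that $\varepsilon\ge c\rho^{-q}$. ∎

A state-dependent kernel that knows $K$ could place all its mass at $\zeta(x)$. Without that knowledge, it cannot improve on projected sampling.

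**Theorem 5.3.** *Consider model (A) with $q=1/(m+2)$, or model (C) with $q=2/(m+2)$. Let $\zeta\equiv\xi$ be constant, and denote the solution of (3.1) by $u^{\rho,\xi}$. There is $c>0$ such that, for every $\rho\ge1$ and every kernel that does not depend on $\xi$,*
$$\sup_{\xi\in[-1,1]^m}|u^{\rho,\xi}-u|_0\ge c\rho^{-q}.$$

*Proof.* Let $\varepsilon>0$ be at least twice the supremum. Then (5.3) holds for every $\xi$. Average it over $\xi\in[-1,1]^m$, using
$$\int\nu_x(\bar B(\xi,r))\,d\xi\le Cr^m.$$
In model (A), use also $|U^0_\varepsilon|\le C\varepsilon$. We again obtain $c\le\varepsilon+C\rho\varepsilon^{1/q}$. ∎

The loss of order is not confined to these examples. It occurs whenever impulses are useful and nearly optimal ones are rarely offered.

**Proposition 5.4.** *Assume (H.1)–(H.2) and $u\ne u^0$. Suppose that a continuous kernel satisfies $\nu_x(Z_t(x))\le Ct^\gamma$ for some $\gamma>0$, all $x$ and all $t>0$. Then $|u^\rho-u|_0\ge c\rho^{-1/(1+\gamma)}$ for all $\rho\ge1$.*

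*Proof.* Let $\varepsilon=|u^\rho-u|_0$. Since $u\le u^\rho\le u+\varepsilon$ and $u\le\mathcal Mu$,
$$u^\rho-\mathcal M_zu^\rho\le\varepsilon-(\mathcal M_zu-\mathcal Mu).$$
So the penalty term is at most $C\rho\varepsilon^{1+\gamma}$. Comparison for $H$ gives $u^0\le u^\rho+C\rho\varepsilon^{1+\gamma}/\lambda_0$. Thus $0<|u^0-u|_0\le\varepsilon+C\rho\varepsilon^{1+\gamma}$, and the claim follows. ∎

If $\nu$ has a bounded density, the hypothesis holds with $\gamma=m/2$ whenever $\mathcal M_zu(x)$ grows quadratically away from a unique minimizer, uniformly in $x$. In model (B) with constant $\zeta$, it holds with $\gamma=m$. So even on a fixed cube, uniform sampling can have order exactly $1/(m+1)$, whereas projected sampling has order at least $2/(m+2)$.

**Remark 5.1.** Take $d=m=1$, $\Gamma\equiv0$, $K\equiv1$, $Z(x)=\{\sin x\}$, and $\ell$ as in model (B). Every assumption holds except the interior ball condition, and so do the assumptions of [16, Theorem 4.10]. For any $\nu$, we have $\nu(Z(x))=0$ for all but countably many $x$. Hence $u^\rho=u^0\ne u$ for all $\rho$, and (1.3) does not converge.

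## 6. Conclusions

For scalar HJBQVIs under the assumptions of Section 2, Table 1 gives the exact worst-case order of the integral penalty scheme. On the whole space, the order is governed by the dimension of the impulses, and no choice of measure removes this dependence. On a torus, a measure adapted to the problem can exchange that dimension for the dimension of the state, reduced by one for Lipschitz data.

In practical terms, offers outside the impulse set should be projected onto it rather than discarded. For regular data and large $m$, this nearly doubles the worst-case order. We have not treated weakly coupled systems, finite horizons or vanishing impulse costs.

## Appendix A. Proof of Proposition 2.1

Put $u^{-1}\equiv M_0$ and $u^n=\inf J(\cdot\,;\mathcal Mu^{n-1})$, where the infimum is over controls and stopping times. These are the iterated optimal stopping approximations. They take values in $[0,M_0]$ and converge uniformly to $u$ [16, Proposition 4.1]. They are periodic if the data are.

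The regularity constants of $u^n$ obtained in [16, Theorem 4.4] grow linearly in $n$. We avoid this growth by letting the constants depend on the value of the function.

Let $k=1$ for the Lipschitz assertion and $k=2$ for semiconcavity. Given a continuous nondecreasing function $\Lambda$, write $v\in\mathcal P_k(\Lambda)$ if for every $y$ there is a polynomial $\pi_y$ of degree less than $k$ such that
$$\pi_y(y)=v(y),\qquad v(x)\le\pi_y(x)+\Lambda(v(y))\,|x-y|^k/k\quad\text{for all }x.$$
For $k=2$, we have $|D\pi_y|\le[v]_1$, and choosing the gradient of least norm makes $\pi_y$ measurable in $y$. It suffices to find one $\Lambda$ such that $u^n\in\mathcal P_k(\Lambda)$ for all $n$.

*Step 1: estimates for the flow.* Fix a control and a stopping time, and put $h=x-y$ and $\Delta_t=X^x_t-X^y_t$. By (H.1), we can choose $p\in(1,2]$ with
$$p\sup_\alpha\big([b^\alpha]_1+\tfrac12[\sigma^\alpha]_1^2\big)<\lambda_0.$$
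By Itô's formula, $e^{-\lambda_0t}|\Delta_t|^{kp}$ is a supermartingale; for $k=2$ this uses the largeness of $\lambda_0$. Hence
$$\mathbb E\big[\beta^y_\tau|\Delta_\tau|^{kp}\big]\le|h|^{kp}. \tag{A.1}$$

If $\psi$ is bounded and Lipschitz and has polynomials $\pi_y$ as above, then
$$J(x;\psi)\le J(y;\psi)+l\cdot h+C_0|h|^k+\mathbb E\big[\beta^y_\tau\,(\psi-\pi_{X^y_\tau})(X^x_\tau)\big]. \tag{A.2}$$
Here $l$ does not depend on $x$, $|l|\le C_0$, and $l=0$ if $k=1$. The constant $C_0$ depends on $\psi$ only through $|\psi|_0$ if $k=1$, and only through $|\psi|_1$ if $k=2$.

For $k=1$, (A.2) follows from
$$|\beta^x_t-\beta^y_t|\le Ce^{-\lambda_0t}\int_0^t|\Delta_s|\,ds,\qquad \int_0^\infty e^{-\lambda_0t}\,\mathbb E|\Delta_t|\,dt\le C|h|.$$

For $k=2$, let $\eta_t$ be the derivative of the flow at $y$. For large $\lambda_0$, the estimates of [11, Chapter 2] give
$$\mathbb E\sup_te^{-\lambda_0t/2}\big(|\Delta_t|^2+|\eta_th|^2+|\Delta_t-\eta_th|\big)\le C|h|^2.$$
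Write $\beta^x_\tau\psi(X^x_\tau)-\beta^y_\tau\psi(X^y_\tau)$ as
$$\beta_\tau^y\big(\psi(X_\tau^x)-\psi(X_\tau^y)\big)+(\beta_\tau^x-\beta_\tau^y)\psi(X_\tau^y)+(\beta_\tau^x-\beta_\tau^y)\big(\psi(X_\tau^x)-\psi(X_\tau^y)\big).$$
In expectation, the third term is $O(|h|^2)$, and the second is linear in $h$ up to $O(|h|^2)$. The first is the last term of (A.2) plus $\mathbb E[\beta^y_\tau D\pi_{X^y_\tau}\cdot\Delta_\tau]$, which is also linear in $h$ up to $O(|h|^2)$. The running cost is split in the same way, using the semiconcavity of $\ell^\alpha$. This proves (A.2).

*Step 2: choice of $\Lambda$.* The obstacles $\mathcal Mu^{n-1}$ take values in $[\kappa,M_1]$, where $M_1=M_0+\bar\kappa$. Once the case $k=1$ is proved, they are also uniformly Lipschitz. In both cases, $C_0$ can therefore be chosen independently of $n$. Define $\theta$, $A$ and $\Lambda$ by
$$1-2\theta=\Big(1-\frac{\kappa}{1+M_1}\Big)^{1-1/p},\qquad \theta A=C_{\mathcal M}+2C_0,\qquad \Lambda(t)=A(1+t)^{1-1/p}.$$
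Then
$$\Lambda(t-\kappa)+C_{\mathcal M}\le(1-\theta)\Lambda(t)\quad\text{for }t\in[\kappa,M_1]. \tag{A.3}$$

*Step 3: induction.* Clearly $u^{-1}\in\mathcal P_k(\Lambda)$. Suppose that $v=u^{n-1}\in\mathcal P_k(\Lambda)$, and put $\psi=\mathcal Mv$. Given $y$, let $\xi=\Gamma(y,z)$ for a minimizing impulse $z$. Then $v(\xi)\le\psi(y)-\kappa$. The function
$$\varphi=\min\big\{M_0,\ \pi_\xi+\Lambda(v(\xi))\,|\cdot-\xi|^k/k\big\}$$
lies above $v$ and equals it at $\xi$. So $\mathcal M\varphi\ge\psi$, with equality at $y$. By (H.2) for $k=1$, or (H.3) for $k=2$, the Lipschitz or semiconcavity constant of $\mathcal M\varphi$ is at most $\Lambda(v(\xi))+C_{\mathcal M}$. Together with (A.3), this gives $\psi\in\mathcal P_k((1-\theta)\Lambda)$.

By Hölder's inequality, (A.1) and $\ell^\alpha\ge0$,
$$\mathbb E\big[\beta_\tau^y\,\Lambda(\psi(X^y_\tau))\,|\Delta_\tau|^k\big]\le A\Big(\mathbb E\big[\beta^y_\tau(1+\psi(X^y_\tau))\big]\Big)^{1-1/p}|h|^k\le\Lambda(J(y;\psi))\,|h|^k.$$
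Since $kC_0\le\theta A$, (A.2) now yields
$$u^n(x)\le J(y;\psi)+l\cdot h+\Lambda(J(y;\psi))\,|h|^k/k.$$
Take a minimizing sequence for $u^n(y)$, and a subsequence along which $l$ converges. In the limit we obtain $u^n\in\mathcal P_k(\Lambda)$. ∎

## References

[1] M. Bernhart, H. Pham, P. Tankov, and X. Warin, *Swing options valuation: a BSDE with constrained jumps approach*, in Numerical Methods in Finance, Springer, 2012, pp. 379–400.

[2] M. G. Crandall, H. Ishii, and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

[3] Y. Dong, *Randomized optimal switching problem and related mirror descent flow*, arXiv:2606.12875, 2026.

[4] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[5] S. Gaubert, W. McEneaney, and Z. Qu, *Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms*, in Proc. 50th IEEE Conference on Decision and Control, 2011.

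[6] J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms I*, Springer, 1993.

[7] K. Ishii, *Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems*, Funkcial. Ekvac., 36 (1993), pp. 123–141.

[8] E. R. Jakobsen, *On error bounds for monotone approximation schemes for multi-dimensional Isaacs equations*, Asymptot. Anal., 49 (2006), pp. 249–273.

[9] G. Jia, P. Luo, and M. Zhu, *A note on convergence rate for reflected BSDEs with quadratic generators by penalization method*, arXiv:2605.25719, 2026.

[10] I. Kharroubi, J. Ma, H. Pham, and J. Zhang, *Backward SDEs with constrained jumps and quasi-variational inequalities*, Ann. Probab., 38 (2010), pp. 794–840.

[11] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[12] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields, 117 (2000), pp. 1–16.

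[13] H. Kunita, *Stochastic Flows and Stochastic Differential Equations*, Cambridge University Press, 1990.

[14] G. Liang, *Stochastic control representations for penalized backward stochastic differential equations*, SIAM J. Control Optim., 53 (2015), pp. 1440–1463.

[15] C. Reisinger and Y. Zhang, *A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates*, SIAM J. Numer. Anal., 57 (2019), pp. 1625–1648.

[16] C. Reisinger and Y. Zhang, *Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems*, SIAM J. Control Optim., 58 (2020), pp. 243–276; arXiv:1901.07841.

[17] *Numerical scheme for optimal switching problem based on randomization*, arXiv:2612.24959, 2026.
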